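# Lower bounds for an asynchronous epistemic logic with a fixed set of messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic of asynchronous announcements, messages are broadcast to all agents but received by each agent separately. For two or more agents, Balbiani, van Ditmarsch and Lerouvillois axiomatised the formulas that are valid after every history, using an infinitary rule. We show that such a rule can be unavoidable when the messages are drawn from a fixed finite set. With two agents, there is a single message, containing no propositional atom, such that validity after all histories sending only this message is $\Pi^0_1$-complete. With one agent, two messages and one atom have the same effect. These logics therefore have no effective finitary axiomatisation. The bounds already hold for truth in a fixed model, with one state and two states respectively. The examples are minimal. Single-agent validity is decidable for one message and for finitely many atom-free messages, and truth in a finite model becomes decidable if any kind of modality used in the respective example is banned from messages. Our lower bounds concern finite sets of messages, not unrestricted always-validity.

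## 1 Introduction

How hard is it to reason about asynchronous communication when the environment has only a few things to say?

The logic of asynchronous announcements [3] has one modality for broadcasting a formula and another for an agent receiving the next message in her queue. Validity at the empty history reduces to ordinary epistemic logic. *Always-validity*, which is validity after every history, was axiomatised by Balbiani, van Ditmarsch and Lerouvillois [4]. Their system $\mathbf{AA}^*$ needs at least two agents. It contains a rule (R$^*$) with one premise for every word of sending and receiving events.

The rule has infinitely many premises for two reasons: any formula may be sent, and histories may be arbitrarily long. A communication protocol often allows only finitely many different messages, which removes the first reason. One might then hope to replace the rule by induction on histories, especially for a single agent or a fixed finite model.

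As an example, let Alice and Bob subscribe to a service that always sends the same notification. If they both read it instantly, repetition would soon be pointless, because public announcements can shrink a finite model only finitely often. Now let them read at their own pace, and let the notification say that Bob has no unread messages. Every new copy tells Alice something about Bob's progress, although no state of the model is ever ruled out. We show that information of this kind can carry an arbitrary computation.

The method of [4] applies to every finite set of messages and gives a $\Pi^0_1$ upper bound. We prove that this bound is attained by one atom-free message for two agents, and by two messages in one atom for one agent. For these sets of messages, no effective finitary system can replace the infinitary rule. We also prove decidability in the remaining cases, namely one agent with one message or with finitely many atom-free messages. For truth in finite models, we further determine which modalities the messages must contain for undecidability to arise. We make no claim about the unrestricted set of always-validities, where additional messages can disturb our simulations.

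Section 2 recalls the logic and Section 3 states the results. Sections 4 and 5 prove the lower bounds, and Section 6 treats the decidable cases. Section 7 discusses related work.

## 2 The logic of asynchronous announcements

The language and semantics are those of [4].

### 2.1 Syntax

**Definition 1 (Language).** Let $P$ be a nonempty countable set of atoms and $\mathcal A$ a nonempty finite set of agents. Formulas are given by
$$\varphi::=p\mid\top\mid\neg\varphi\mid(\varphi\vee\varphi)\mid\hat K_a\varphi\mid\langle\varphi\rangle\varphi\mid\langle a\rangle\varphi .$$

We call the three kinds of modality *epistemic*, *sending* and *reception* modalities. Their duals are $K_a$, $[\varphi]$ and $[a]$. A formula is *static* if all its modalities are epistemic.

A *word* $\alpha$ is a finite sequence of agents and formulas, and $\langle\alpha\rangle$ and $[\alpha]$ are the corresponding sequences of modalities. We write $\alpha{\restriction}_!$ for its subsequence of formulas, $|\alpha|_!$ for the length of that subsequence, and $|\alpha|_a$ for the number of occurrences of $a$. If $\sigma$ is a sequence of formulas, $\sigma|i$ consists of its first $i$ members. All intervals below are sets of natural numbers.

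**Definition 2 (History and view).** A word is a *history* if $|\beta|_a\le|\beta|_!$ for each of its prefixes $\beta$ and each agent $a$. For histories $\alpha,\beta$ and $i=|\alpha|_a$, put $\alpha\triangleright_a\beta$ if $\beta{\restriction}_!=(\alpha{\restriction}_!)|i$ and $|\beta|_a=i$.

### 2.2 Structures and semantics

A *model* $M=(W,\sim,V)$ has a nonempty set of states, an equivalence relation $\sim_a$ for each agent, and a valuation. It is *finite* if $W$ is finite and only finitely many atoms are true anywhere.

**Definition 3 (Semantics).** Executability $\bowtie$ and truth are defined together. We have $s\bowtie\epsilon$ for the empty word $\epsilon$, and:

- $s\bowtie\alpha a$ iff $s\bowtie\alpha$ and $|\alpha|_a<|\alpha|_!$;
- $s\bowtie\alpha\psi$ iff $s\bowtie\alpha$ and $s,\alpha\vDash\psi$.

No formula is true at $(s,\alpha)$ unless $s\bowtie\alpha$. When $s\bowtie\alpha$, atoms are evaluated by $V$, the connectives are classical, and:

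- $s,\alpha\vDash\hat K_a\varphi$ iff $t,\beta\vDash\varphi$ for some $t\sim_a s$ and some $\beta$ with $\alpha\triangleright_a\beta$ and $t\bowtie\beta$;
- $s,\alpha\vDash\langle a\rangle\varphi$ iff $|\alpha|_a<|\alpha|_!$ and $s,\alpha a\vDash\varphi$;
- $s,\alpha\vDash\langle\psi\rangle\varphi$ iff $s,\alpha\vDash\psi$ and $s,\alpha\psi\vDash\varphi$.

This recursion is well founded [4]. A formula is *valid* if it is true at $(s,\epsilon)$ for every state $s$ of every model.

**Proposition 4 ([3]; see also the appendix of [4]).** Every formula can be effectively translated into a static formula, with no new atoms, that has the same truth value at every pair $(s,\epsilon)$.

Since multi-agent S5 is decidable [11], validity is decidable.

### 2.3 Some properties of the semantics

Following Knight, Maubert and Schwarzentruber [12], we record how many messages each agent has received. The *cut* of a history $\alpha$ is the vector $(|\alpha|_a)_{a\in\mathcal A}$. Cuts are ordered componentwise, and $c^{+a}$ is $c$ with coordinate $a$ increased by one. Let $U(s,\sigma)$ be the set of cuts of the histories $\alpha$ with $s\bowtie\alpha$ and $\alpha{\restriction}_!=\sigma$. A *point* is a triple $(s,\sigma,c)$ with $c\in U(s,\sigma)$.

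**Lemma 5.** Truth at an executable pair $(s,\alpha)$ depends only on the corresponding point. Moreover, $U(s,\epsilon)=\{\mathbf 0\}$, and:

- **(U)** $U(s,\sigma\psi)$ consists of the $c\in[0,|\sigma|+1]^{\mathcal A}$ such that $c\ge d$ for some $d\in U(s,\sigma)$ with $s,\sigma,d\vDash\psi$.
- **(K)** $s,\sigma,c\vDash\hat K_a\varphi$ iff $t,\sigma|c_a,d\vDash\varphi$ for some $t\sim_a s$ and some $d\in U(t,\sigma|c_a)$ with $d_a=c_a$.
- **(R)** $s,\sigma,c\vDash\langle a\rangle\varphi$ iff $c_a<|\sigma|$ and $s,\sigma,c^{+a}\vDash\varphi$.
- **(S)** $s,\sigma,c\vDash\langle\psi\rangle\varphi$ iff $s,\sigma,c\vDash\psi$ and $s,\sigma\psi,c\vDash\varphi$.

*Proof.* The first claim is proved by induction on the formula. Two histories executable in $s$ with the same messages and the same cut have the same views. Appending to both a possible reception, or a formula true after both, gives another such pair of histories. This also proves (K), (R) and (S).

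For (U), an executable history with messages $\sigma\psi$ consists of an executable history with messages $\sigma$ after which $\psi$ is true, then $\psi$, then any receptions of messages already sent. ∎

In particular, $U(s,\sigma)$ is upward closed in $[0,|\sigma|]^{\mathcal A}$. If it is empty, it stays empty when $\sigma$ is extended.

**Example 6.** For two agents, $U(s,\top.\top)=[0,2]^2$, whereas $U(s,\top.[b]\bot)$ contains only the cuts with $c_b\ge1$. After reading both messages of the second sequence, $a$ knows that $b$ has read the first. Thus atom-free messages can be informative even in a one-state model.

## 3 Always-validity under a protocol

**Definition 7 (Protocol).** A *protocol* is a finite set $\Theta$ of formulas, called its *messages*. A *$\Theta$-word* is a word over $\mathcal A\cup\Theta$. A formula $\varphi$ is *$\Theta$-true* in $M$ if $s,\epsilon\vDash[\alpha]\varphi$ for every state $s$ and every $\Theta$-word $\alpha$. We write $\mathrm{AA}^\Theta$ for the set of formulas that are $\Theta$-true in all models.

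Equivalently, $\varphi$ is $\Theta$-true if it holds at all points $(s,\sigma,c)$ with $\sigma\in\Theta^*$. Messages may be repeated, and $\varphi$ ranges over the full language. The validities form the set $\mathrm{AA}^\emptyset$, and the always-validities form the intersection of all the sets $\mathrm{AA}^\Theta$.

**The infinitary rule.** For at least two agents, [4] gives a formula $\mathsf{empty}$ such that $\psi$ is valid iff $\mathbf{AA}^*\vdash\mathsf{empty}\to\psi$. The rule (R$^*$) infers $\varphi$ from the formulas $\mathsf{empty}\to[\alpha]\varphi$, for all words $\alpha$. Keeping only the premises for $\Theta$-words, we get
$$\varphi\in\mathrm{AA}^\Theta\quad\text{iff}\quad\mathbf{AA}^*\vdash\mathsf{empty}\to[\alpha]\varphi\ \text{ for all $\Theta$-words }\alpha .$$
The same quantification over words gives an upper bound for any number of agents.

**Proposition 8.** $\mathrm{AA}^\Theta$ is in $\Pi^0_1$, and so is the set of formulas that are $\Theta$-true in a given finite model.

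*Proof.* By Proposition 4, the condition on $[\alpha]\varphi$ is decidable for each $\alpha$. ∎

We can now state the main results.

**Theorem 9 (Two agents).** Let $|\mathcal A|\ge2$. There is a formula $\mu$, without atoms or sending modalities, such that $\mathrm{AA}^{\{\mu\}}$ is $\Pi^0_1$-complete. So is $\{\mu\}$-truth in any fixed finite model, including a one-state model.

**Theorem 10 (One agent).** Let $|\mathcal A|=1$. There is a protocol $\Theta$ with two messages and one atom such that $\mathrm{AA}^\Theta$ is $\Pi^0_1$-complete. So is $\Theta$-truth in a fixed two-state model.

**Theorem 11 (Decidable cases).** Given a finite model $M$, a protocol $\Theta$ and a formula $\varphi$, it is decidable whether $\varphi$ is $\Theta$-true in $M$ under each of these conditions:

1. the messages contain no reception modality;
2. the messages contain no epistemic modality;
3. there is one agent, and either $\Theta$ has one message, or its messages contain no atom, or they contain no sending modality.

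Under condition 3, $\mathrm{AA}^\Theta$ is decidable as well.

A $\Pi^0_1$-complete set is not recursively enumerable. So the logics of Theorems 9 and 10 have no axiomatisation by recursively enumerable sets of axioms and finitary rules. Nor can the $\Theta$-words in the rule for $\mathrm{AA}^{\{\mu\}}$ be limited to a length computable from $\varphi$. Together, the theorems give two complete classifications.

**Corollary 12.**

1. Let $g,m\ge1$ and $k\ge0$. The logics $\mathrm{AA}^\Theta$ with $g$ agents, at most $m$ messages and at most $k$ atoms in $\Theta$ are all recursively enumerable iff $g=1$ and either $m=1$ or $k=0$.
2. Impose any combination of six restrictions: one agent; one message; no atoms in messages; no epistemic, no sending, or no reception modalities in messages. Then $\Theta$-truth in finite models is decidable iff the combination includes one of the conditions of Theorem 11.

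*Proof.* The positive parts follow from Theorem 11. In every other case the restrictions admit the protocol of Theorem 9 or that of Theorem 10. ∎

## 4 Undecidability for two agents

We first introduce a machine whose steps resemble clause (U), and then describe its step by one message.

### 4.1 Window machines

A *string* is a nonempty sequence of bits. Prefixes and suffixes of strings are also taken to be nonempty.

**Definition 13 (Tests).** A *front test* is a Boolean combination of conditions "the string begins with $z$", for strings $z$. A *window test* is a Boolean combination of conditions $\Diamond F$, meaning "some suffix passes the front test $F$". We identify tests with their characteristic functions.

Being equal to $z$ is a front test: the string begins with $z$, but with neither $z0$ nor $z1$. Hence containing $z$ and ending with $z$ are window tests. Being equal to $z$ is then also a window test: the string ends with $z$, but with neither $0z$ nor $1z$.

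**Definition 14 (Window machine).** A *window machine* consists of window tests $C,O$ and front tests $F_0,F_1$. We require that $O(0)=0$ and that both one-bit strings pass $F_0$ and $F_1$. Its *run* starts with $v_0=0$. To obtain $v_{n+1}$, take the longest suffix of $v_n$ that passes $F_{C(v_n)}$ and append the bit $O(v_n)$.

So $v_n=w_{h_n}\cdots w_n$ is a window on an infinite sequence of bits, where $w_0=w_1=0$, $h_0=0$, and
$$w_{n+1}=O(v_n),\qquad h_{n+1}=\min\{j\in[h_n,n]: w_j\cdots w_n\text{ passes }F_{C(v_n)}\}.\tag{1}$$
The tests $C$ and $O$ cannot directly inspect the front of a long window. The next proof works around this.

**Proposition 15.** There is a window machine for which it is $\Sigma^0_1$-hard to decide, given a window test $T$, whether some $v_n$ passes $T$.

*Proof.* We proceed in four steps.

*Step 1: a counter machine.* Let $H\subseteq\mathbb N$ be $\Sigma^0_1$-complete. By the universality of counter machines [15], $H$ is enumerated by a deterministic machine of the following form. It has $k\ge3$ counters, all initially zero, and never halts. An instruction tests one counter for zero. Depending on the result, it adds some $\delta\in\{-1,0,1\}$ to that counter and selects the next instruction. It never decrements zero. Certain *print* instructions have $\delta=0$ and output the value of their counter, and $H$ is the set of outputs. By inserting idle instructions, we may assume that the counters are addressed in cyclic order.

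*Step 2: a queue.* We simulate this machine with a queue of tokens carrying tags in $\mathbb Z_{k+1}$. A finite control can push a token at the back, pop the front token without reading it, and see which tags are present. Counter values $x_0,\dots,x_{k-1}$, listed from the one addressed next, are represented by
$$\tau^{\,x_0+1}\,(\tau+1)^{\,x_1+1}\cdots(\tau+k-1)^{\,x_{k-1}+1},$$
where exponents denote repetition and the control remembers $\tau$. The simulation starts with $k$ pushes. Each instruction is then carried out by a *pass*:

1. Pop once. Now $x_0=0$ iff tag $\tau$ is absent, which determines $\delta$ and the next instruction.
2. Push $1+\delta$ tokens with tag $\tau+k$.
3. While tag $\tau$ is present, pop once and push a token with tag $\tau+k$.

This removes the first block and appends a block of length $x_0+\delta+1$, as required. A pass that prints $x$ has $2x+2$ operations. After the first push, the queue is never empty.

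Give the $m$th operation a *label* $q_m$ that records:

- the operation, including the tag if it is a push, and the resulting control state;
- whether it opens a pass, and whether that pass prints;
- the parity $e(q_m)$ of the number of pops among operations $1,\dots,m$;
- the parity $o(q_m)$ of the number of pushes among operations $1,\dots,m-1$.

Identify the finitely many labels with $1,\dots,N$. Let $S_m$ be the set of tags present after operation $m$. There is a function $f$, which we take to be total, with $q_{m+1}=f(q_m,S_m)$. Let $j(m)$ be the operation that pushed the token standing at the front after operation $m$. The tokens popped so far are exactly those pushed before this one, so
$$o(q_{j(m)})=e(q_m).\tag{2}$$

*Step 3: the window machine.* The *code* of a label $q$ is $\bar q=10^q1$. For a string $v$, let $S(v)$ be the set of tags of the push labels whose codes occur in $v$. Let $I$ consist of the string $1$ and the prefixes of $0010^{q_1}$. Define:

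- $v$ passes $F_i$ iff $v\in I$ or $v$ begins with $\bar q$ for a push label $q$ with $o(q)=i$;
- $v$ passes $C$ iff $v$ ends with $\bar q0^d$ for some $d\in[0,N]$ and some $q$ with $e(q)=1$;
- $v$ passes $O$ iff $v\in\{00,\,0010^{q_1}\}$ or $v$ ends with $\bar q0^{f(q,S(v))}$ for some $q$.

These tests have the form required by Definition 14. Put
$$u_m=10^{q_{j(m)}}\,10^{q_{j(m)+1}}\cdots10^{q_m}\,1 .$$
The push labels coded in $u_m$ are those of the tokens in the queue after operation $m$. Hence $S(u_m0^d)=S_m$ for all $d$.

The run first goes through the prefixes of $00\bar q_1$. On $00\bar q_1$ both $C$ and $O$ are $0$, and the longest suffix passing $F_0$ is $\bar q_1=u_1$. So the run reaches $u_10$. We claim that from $u_m0$ it continues as
$$u_m0,\quad u_m0^2,\quad\dots,\quad u_m0^{q_{m+1}},\quad u_m0^{q_{m+1}}1,\quad u_{m+1}0 .$$

On $u_m0^d$ with $1\le d\le q_{m+1}$, the value of $C$ is $e(q_m)$. By (2) the whole string is retained. The appended bit is $1$ exactly when $d=f(q_m,S_m)=q_{m+1}$.

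On $u_m0^{q_{m+1}}1$, the value of $C$ is $e(q_{m+1})$ and the appended bit is $0$. If operation $m+1$ is a push, then $C$ is unchanged and the whole string, which is $u_{m+1}$, is retained. If it is a pop, then $C$ changes. Successive push labels alternate in their value of $o$, so the first code that now qualifies is that of the second token. The suffix starting there is $u_{m+1}$. No longer suffix belongs to $I$, because each contains two ones. This proves the claim.

*Step 4: the reduction.* For $x\in\mathbb N$, let $T_x$ say that the string contains some $10^{y_0}10^{y_1}\cdots10^{y_{2x+2}}1$ in which the label $y_0$ opens a print pass, the label $y_{2x+2}$ opens a pass, and no label in between opens a pass. This is a window test computable from $x$.

Every $v_n$ is a segment of $00\,10^{q_1}10^{q_2}\cdots$. So if some $v_n$ passes $T_x$, then $x$ is printed. Conversely, let a pass printing $x$ start at operation $m$. Since $k\ge3$, the third block present before that operation is still in the queue after operation $m+2x+2$. Therefore $j(m+2x+2)<m$, and $u_{m+2x+2}0$ passes $T_x$. ∎

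We fix this machine for the rest of Sections 4 and 5.

### 4.2 The message

Take distinct agents $a$ and $b$. After $n$ messages, $h_n$ will be the least number of messages that, as far as $a$ knows, $b$ may have read. The bit $w_n$ will be $1$ iff $b$ considers it possible that $a$ is two messages behind.

Put $\mathsf{bit}_1=\hat K_b\langle a\rangle\langle a\rangle\top$ and $\mathsf{bit}_0=\neg\mathsf{bit}_1$. Translate tests into formulas by
$$(\text{begins with }z_0\cdots z_l)^\dagger=\bigwedge_{i\le l}\langle b\rangle^i\,\mathsf{bit}_{z_i},\qquad(\Diamond F)^\dagger=\hat K_aF^\dagger,$$
letting $\dagger$ commute with the Boolean connectives. The message is
$$\mu=\Big([a]\bot\wedge\big((\neg C^\dagger\wedge F_0^\dagger)\vee(C^\dagger\wedge F_1^\dagger)\big)\Big)\ \vee\ \Big([b]\bot\wedge\langle a\rangle\big([a]\bot\wedge O^\dagger\big)\Big).$$
It contains no atoms and no sending modalities.

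**Lemma 16.** For every model, state $s$ and number $n$, a cut $c\in[0,n]^{\mathcal A}$ belongs to $U(s,\mu^n)$ iff
$$\big(c_a\ge n-1\text{ and }c_b\ge h_n\big)\quad\text{or}\quad\big(w_n=1,\ c_a\ge n-2\text{ and }c_b\ge n-1\big).\tag{3}$$
At every point $(s,\mu^n,c)$, for all front tests $F$ and window tests $T$:

- (i) $\mathsf{bit}_1$ holds iff $w_{c_b}=1$;
- (ii) $F^\dagger$ holds iff $w_{c_b}\cdots w_n$ passes $F$;
- (iii) $T^\dagger$ holds iff $v_{c_a}$ passes $T$.

*Proof.* Condition (3) is correct for $n=0$. Assume it is correct for all numbers up to $n$. We derive (i)–(iii) for all these numbers, and then (3) for $n+1$.

For (i), put $j=c_b$. By (K) and (R), $\mathsf{bit}_1$ holds iff some $d\in U(t,\mu^j)$, with $t\sim_b s$, has $d_b=j$ and $d_a\le j-2$. By (3), this requires $w_j=1$. Conversely, $w_j=1$ implies $j\ge2$, and (3) supplies such a cut for $t=s$. Item (ii) follows from (i) and (R).

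For (iii), put $i=c_a$. Among the cuts $d\in U(t,\mu^i)$ with $d_a=i$, the coordinate $d_b$ ranges over exactly $[h_i,i]$. Indeed, the second alternative of (3) adds no value, because $h_i\le i-1$ when $i\ge1$. By (K) and (ii), $\hat K_aF^\dagger$ therefore holds iff some suffix of $v_i$ passes $F$.

Now evaluate $\mu$ on $U(s,\mu^n)$. Its first disjunct holds iff $c_a=n$ and $w_{c_b}\cdots w_n$ passes $F_{C(v_n)}$. By (1), the least such $c_b$ is $h_{n+1}$. Its second disjunct holds iff $(c_a,c_b)=(n-1,n)$ and $w_{n+1}=1$. If $w_{n+1}=1$, then $n\ge1$ and these cuts do belong to $U(s,\mu^n)$. Neither disjunct constrains any other coordinate. Clause (U) now gives (3) for $n+1$. ∎

*Proof of Theorem 9.* For every $n$, the cut $(n,\dots,n)$ satisfies (3). By (iii), in any model, $\neg T^\dagger$ is $\{\mu\}$-true iff no $v_n$ passes $T$. Apply Propositions 15 and 8. ∎

## 5 Single-agent case

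Let $\mathcal A=\{a\}$, so that a cut is a number. In every history that the agent considers possible, she has read all messages. She may nevertheless be uncertain about when they were sent relative to her reading, and a later message can expose this uncertainty.

**Example 17.** Let $M_2$ have two indistinguishable states $s$ and $t$, with $p$ true only in $s$. Put $\chi=p\vee\langle a\rangle\top$. Then $s,\chi.a\vDash K_ap$, because $\chi$ is initially false in $t$. But $s,\top.a.\chi.a\nvDash K_ap$, because the history $\top.\chi.a.a$ is executable in $t$.

Thus the equivalence $\varphi\leftrightarrow\langle\top a\rangle\varphi$, stated in Section 5 of the October 2025 version of [4], fails for $\varphi=\langle\chi\rangle\langle a\rangle K_ap$. That section also suggests replacing $\mathsf{empty}$ by $[a]\bot$ for one agent. The axiom ($\mathsf{empty}$!) would then become
$$[a]\bot\to\Big([\alpha]K_a\varphi\leftrightarrow\big([\alpha]\bot\vee\textstyle\bigwedge_{\alpha\triangleright_a\beta}K_a[\beta]\varphi\big)\Big),$$
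which is false at $(s,\top.a)$ for $\alpha=\chi.a$ and $\varphi=p$.

The effect in this example lets formulas inspect the sets $U(t,\sigma)$. For $\lambda\in\{p,\neg p\}$, define
$$\mathsf{probe}(\lambda,\theta)=\hat K_a\langle\lambda\to\theta\rangle\langle a\rangle\hat K_a\lambda .$$

**Lemma 18.** Let $(s,\sigma,i)$ be a point and $X$ the equivalence class of $s$. Suppose that $U(u,\sigma|i)\ne\emptyset$ for some $u\in X$ in which $\lambda$ is false. Then $\mathsf{probe}(\lambda,\theta)$ holds at this point iff $t,\sigma|i,j\vDash\theta$ for some $\lambda$-state $t\in X$ and some $j\in U(t,\sigma|i)$.

*Proof.* Put $\chi=\lambda\to\theta$. The outer modality ranges over the points $(t,\sigma|i,i)$ with $t\in X$. At least one of them satisfies $\chi$, namely $(u,\sigma|i,i)$. From any that does, sending $\chi$ and receiving it leads to a point with messages $(\sigma|i)\chi$ and cut $i+1$. There $\hat K_a\lambda$ holds iff $U(t,(\sigma|i)\chi)\neq\emptyset$ for some $\lambda$-state $t\in X$. By (U), this is the stated condition. ∎

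We store $h_n$ in the $p$-states and $w_n$ in the $\neg p$-states. In this section, let $\mathsf{bit}_1=\mathsf{probe}(\neg p,\langle a\rangle\langle a\rangle\top)$ and $\mathsf{bit}_0=\neg\mathsf{bit}_1$. Translate tests by
$$(\text{begins with }z_0\cdots z_l)^\ddagger=\bigwedge_{i\le l}\langle a\rangle^i\,\mathsf{bit}_{z_i},\qquad(\Diamond F)^\ddagger=\mathsf{probe}(p,F^\ddagger),$$
again commuting with the connectives. Put $\gamma_0=[a]\bot\wedge\neg C^\ddagger$ and $\gamma_1=[a]\bot\wedge C^\ddagger$. The protocol is $\Theta=\{\mu_0,\mu_1\}$, where
$$\mu_e=\big(p\wedge F_e^\ddagger\big)\vee\Big(\neg p\wedge\big(\gamma_e\vee\langle a\rangle(\gamma_e\wedge O^\ddagger)\big)\Big).$$
By choosing a message, the environment guesses the value of $C$. The $\neg p$-states check the guess. The sequence of the first $n$ correct guesses is $\sigma_n=\mu_{C(v_0)}\cdots\mu_{C(v_{n-1})}$.

**Lemma 19.** Let $X$ be an equivalence class containing both $p$-states and $\neg p$-states. For every $n$, every $p$-state $s\in X$ and every $\neg p$-state $t\in X$,
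$$U(s,\sigma_n)=[h_n,n],\qquad U(t,\sigma_n)=[\max(0,n-1-w_n),n],\tag{4}$$
and $U(t,\sigma_n\mu_{1-C(v_n)})=\emptyset$. At a point $(u,\sigma_n,i)$ with $u\in X$, the translation $T^\ddagger$ of a window test holds iff $v_i$ passes $T$.

*Proof.* Equation (4) holds for $n=0$. Assume it for all numbers up to $n$. All the sets involved are then nonempty, so Lemma 18 applies for both choices of $\lambda$. Consider points $(u,\sigma_m,i)$ with $u\in X$ and $m\le n$. We obtain, in turn:

- $\mathsf{bit}_1$ holds iff $U(t,\sigma_i)$ contains a number at most $i-2$, that is, iff $w_i=1$;
- by (R), $F^\ddagger$ holds iff $w_i\cdots w_m$ passes $F$;
- $(\Diamond F)^\ddagger$ holds iff $w_j\cdots w_i$ passes $F$ for some $j\in[h_i,i]$, that is, iff $v_i$ passes $\Diamond F$.

This proves the statement about $T^\ddagger$.

Let $e=C(v_n)$. By (1), the least member of $U(s,\sigma_n)$ satisfying $\mu_e$ is $h_{n+1}$. In $U(t,\sigma_n)$, the message $\mu_e$ holds at $n$, holds at $n-1$ iff $w_{n+1}=1$, and holds nowhere else. If $w_{n+1}=1$, then $n\ge1$, so $n-1$ does belong to this set. Clause (U) gives (4) for $n+1$. Finally, $\gamma_{1-e}$ is false throughout $U(t,\sigma_n)$, and hence so is $\mu_{1-e}$. ∎

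*Proof of Theorem 10.* Put $\varphi_T=\neg(\hat K_ap\wedge\hat K_a\neg p\wedge T^\ddagger)$. If $v_n$ passes $T$, then $\varphi_T$ is false at $(s,\sigma_n,n)$ in $M_2$.

Conversely, suppose that $\varphi_T$ is false at a point $(u,\sigma,i)$ of some model, with $\sigma\in\Theta^*$. The class of $u$ contains states of both kinds, and $U(t,\sigma|i)\ne\emptyset$ for one of its $\neg p$-states $t$. By Lemma 19, a first wrong guess would have emptied this set. Hence $\sigma|i=\sigma_i$. The formula $T^\ddagger$ is a Boolean combination of formulas $\hat K_a\theta$, so by (K) it also holds at $(u,\sigma_i,i)$. Thus $v_i$ passes $T$.

Therefore $\varphi_T\in\mathrm{AA}^\Theta$ iff $\varphi_T$ is $\Theta$-true in $M_2$ iff no $v_n$ passes $T$. Apply Propositions 15 and 8. ∎

## 6 Decidable cases

We use WS1S, the theory of $(\mathbb N,<)$ with quantifiers over numbers and finite sets. It is decidable [9, 10]. Fix a finite model $M$ and a protocol $\Theta$.

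### 6.1 A criterion

A family $E=(E_s)_{s\in W}$ of subsets of $\mathbb N\times\mathbb N^{\mathcal A}$ *describes* $\sigma$ if, for all $n\le|\sigma|$, we have $E_s(n,c)$ iff $c\in U(s,\sigma|n)$.

**Lemma 20.** For every $\varphi$ and $s$ one can compute a first-order formula $\varphi_s(n,c)$ over $(\mathbb N,<,E)$ such that, whenever $E$ describes $\sigma$ and $c\in U(s,\sigma)$, the formula $\varphi_s(|\sigma|,c)$ holds iff $s,\sigma,c\vDash\varphi$.

*Proof.* We use induction on $\varphi$. Atoms become truth constants and the connectives are kept. Following (K) and (R), put
$$(\hat K_a\varphi)_s(n,c)=\bigvee_{t\sim_a s}\exists d\,\big(d_a=c_a\wedge E_t(c_a,d)\wedge\varphi_t(c_a,d)\big),$$
$$(\langle a\rangle\varphi)_s(n,c)=\big(c_a<n\wedge\varphi_s(n,c^{+a})\big).$$
Clause (U) is expressed by
$$\mathrm{Next}^\psi_t(n,d)=\Big(d\in[0,n+1]^{\mathcal A}\wedge\exists d'\le d\,\big(E_t(n,d')\wedge\psi_t(n,d')\big)\Big).$$
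Let $(\langle\psi\rangle\varphi)_s(n,c)$ be $\psi_s(n,c)\wedge\varphi_s(n+1,c)$, where in the second conjunct each $E_t(m,d)$ is replaced, without capture of variables, by
$$\big(m\le n\wedge E_t(m,d)\big)\vee\big(m=n+1\wedge\mathrm{Next}_t^\psi(n,d)\big).$$
For $n=|\sigma|$, these relations describe $\sigma\psi$, by the induction hypothesis for $\psi$. The induction hypothesis for $\varphi$ and clause (S) complete the proof. ∎

A *template* is a family of WS1S formulas $\Phi_s(n,c,\vec X)$, with finitely many number and set parameters $\vec X$, such that every $\sigma\in\Theta^*$ is described by $\Phi$ for some value of the parameters.

**Lemma 21.** Given a template, $\Theta$-truth in $M$ is decidable.

*Proof.* Read $E$ as $\Phi(\cdot,\cdot,\vec X)$. Consider the WS1S sentence asserting that there are a number $\ell$, a partition $(Z_\psi)_{\psi\in\Theta}$ of $\{n:n<\ell\}$, and parameters $\vec X$ such that:

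- for all $s$ and $c$, $E_s(0,c)$ iff $c=\mathbf 0$;
- for all $s$, $c$, $\psi\in\Theta$ and $n\in Z_\psi$, $E_s(n+1,c)$ iff $\mathrm{Next}^\psi_s(n,c)$;
- for some $s$ and $c$, $E_s(\ell,c)\wedge\neg\varphi_s(\ell,c)$.

The partition codes a sequence $\sigma\in\Theta^\ell$. By induction on its prefixes, the first two conditions hold iff $E$ describes $\sigma$. So the sentence is true iff $\varphi$ is not $\Theta$-true. ∎

### 6.2 Messages without reception modalities

**Lemma 22.** Under condition 1 of Theorem 11, a template can be computed.

*Proof.* By (K), the value of a static formula $\theta$ at a point is unchanged when a true message is appended. So $\langle\psi\rangle\theta$ is equivalent to $\psi\wedge\theta$ at all points. By structural induction, each message is equivalent at all points to a computable static formula. Let these static formulas have $k$ epistemic subformulas in total.

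Fix $\sigma\in\Theta^\ell$. The right-hand side of (K) makes sense for every state $s$ and every $c\in[0,\ell]^{\mathcal A}$. We use it to give static formulas a value at every such pair $(s,c)$. This value agrees with truth at every point $(s,\sigma|n,c)$.

We claim that $[0,\ell]$ can be partitioned into at most $(|W|+1)^k$ intervals so that the value of each subformula at $(s,c)$ depends only on $s$ and the intervals containing the coordinates of $c$. Start with one interval and treat the epistemic subformulas from the inside out. Suppose that the current partition works for $\theta$. The value of $\hat K_a\theta$ depends only on $s$ and $c_a$. Let $i$ and $i+1$ lie in one interval, and let $\hat K_a\theta$ be true for $c_a=i+1$, with witness $d\in U(t,\sigma|(i+1))$. Lower every coordinate of $d$ that equals $i+1$ to $i$. By (U) and upward closure, the result lies in $U(t,\sigma|i)$. Its coordinates lie in the same intervals as before, so it is a witness for $c_a=i$. Hence, for each state, the value changes at most once on each interval. Splitting at these changes multiplies the number of intervals by at most $|W|+1$. This proves the claim.

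Let $G$ be the set of left endpoints, and let $\lfloor c\rfloor$ round each coordinate of $c$ down to $G$. By induction on $n$, if $c\in U(s,\sigma|n)$, then $\lfloor c\rfloor\in U(s,\sigma|n)$. Indeed, if $d$ is a witness for $c$ in (U), then $\lfloor d\rfloor$ is a witness for $\lfloor c\rfloor$. So $\sigma$ is described by
$$c\in[0,n]^{\mathcal A}\wedge\bigvee_{g\in G^{\mathcal A}}(g\le c\wedge n\in Y_{s,g}),\qquad\text{where }Y_{s,g}=\{n\le\ell:g\in U(s,\sigma|n)\}.$$
List $G$ by $(|W|+1)^k$ number parameters, allowing repetitions, and take the sets $Y_{s,g}$ as set parameters. ∎

### 6.3 The remaining cases

Let $r(\varphi)$ be the number of occurrences of reception modalities in $\varphi$, and let $r$ bound $r(\psi)$ for all $\psi\in\Theta$. Call a function $h$ on a finite initial segment of $\mathbb N$ *$B$-lazy* if it is nondecreasing, satisfies $h(n)\le n$, and has at most $B$ *exceptional* arguments $n$, meaning those with
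$$h(n)<h(n+1)<n-r .$$

**Lemma 23.** For each $B$ one can compute a WS1S formula that, for suitable values of its parameters, defines any given $B$-lazy function on its domain.

*Proof.* Take the sets $X_k=\{m:h(m)=m-k\}$ for $k\le r+1$. Take also the pairs $(m+1,h(m+1))$ for exceptional $m$, padded with $(0,0)$ to make $B$ pairs. These parameters record values of $h$, including its value at $0$ and at every argument where it has just increased. So $h(n)$ is the largest value recorded at an argument at most $n$, and this is expressible in WS1S. ∎

**Lemma 24.** Under condition 2 of Theorem 11, a template can be computed.

*Proof.* If $\psi\in\Theta$ has no epistemic modality, then $\psi_s(n,c)$ does not mention $E$. By structural induction, its value for $c\in[0,n]^{\mathcal A}$ depends only on $s$ and the numbers $\min(n-c_a,r)$.

Code $\sigma$ by sets $Z_\psi$ as in Lemma 21. By (U), a cut $c\in[0,n]^{\mathcal A}$ is in $U(s,\sigma|n)$ iff there is a chain $d^0\le\dots\le d^{n-1}\le c$ such that $d^m\in[0,m]^{\mathcal A}$, and $\psi_s(m,d^m)$ holds whenever $m\in Z_\psi$.

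Given such a chain, for $m=1,2,\dots$ in turn replace $d^m_a$ by $d^{m-1}_a$ whenever $m-d_a^m\ge r$. The result is still a chain below $c$, and the numbers $\min(m-d_a^m,r)$ are unchanged. Each function $m\mapsto d_a^m$ is now $0$-lazy. By Lemma 23, the existence of a suitable chain can therefore be expressed by quantifying over parameters and stating that they define one. This gives a template with parameters $Z_\psi$. ∎

For one agent, write $W_j=\{t:U(t,\sigma|j)\ne\emptyset\}$.

**Lemma 25.** Let there be one agent. The value of $\varphi$ at a point $(s,\sigma,i)$ depends only on:

- (a) $s$, $i$ and $\sigma|(i+r(\varphi))$, provided that $i+r(\varphi)\le|\sigma|$;
- (b) $\min(|\sigma|-i,r(\varphi))$, provided that $\varphi$ has no atoms;
- (c) $s$ and the sequence of sets $W_j$ for $i\le j\le\min(i+r(\varphi),|\sigma|)$, provided that $\varphi$ has no sending modality.

*Proof.* We use induction on $\varphi$. The atomic and Boolean cases are immediate.

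- *Case $\hat K_a\theta$.* The accessible points are the $(t,\sigma|i,i)$ with $t\sim_a s$ and $t\in W_i$. They are determined by $s$ and $\sigma|i$, which gives (a). There is at least one, since $s\in W_i$, and none has an unread message. So (b) and (c) follow from the induction hypothesis.
- *Case $\langle a\rangle\theta$.* Here $r(\varphi)=r(\theta)+1$. In each item, the data determine whether $i<|\sigma|$. If so, they determine the data for $\theta$ at $i+1$.
- *Case $\langle\psi\rangle\theta$.* For (a), appending $\psi$ does not change the relevant prefix. For (b), $\min(x,r(\varphi))$ determines both $\min(x,r(\psi))$ and $\min(x+1,r(\theta))$. ∎

**Lemma 26.** Under condition 3 of Theorem 11, a template can be computed.

*Proof.* Fix $\sigma\in\Theta^*$ and a state $s$. The set $Y_s=\{n\le|\sigma|:s\in W_n\}$ is an initial segment. For $n\in Y_s$ we have $U(s,\sigma|n)=[h(n),n]$, where $h$ is nondecreasing by (U). We show that $h$ is $|W|(r+1)$-lazy.

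Let $n$ be exceptional, let $i=h(n+1)$, and let $\psi$ be message number $n+1$. In $U(s,\sigma|n)$, this message is true at $i$ and false at $h(n),\dots,i-1$, and $i<n-r$.

- If $\Theta$ has one message, then $\psi$ was also message number $n$, so it is true at $(s,\sigma|(n-1),h(n))$. Since $h(n)+r\le n-1$, Lemma 25(a) makes it true at $(s,\sigma|n,h(n))$. This is a contradiction.
- If $\Theta$ has no atoms, Lemma 25(b) gives $\psi$ the same value at $i-1$ and $i$. This is again a contradiction.
- If $\Theta$ has no sending modality, Lemma 25(c) shows that $W_{i-1},\dots,W_{i+r}$ are not all equal. The decreasing sequence $(W_j)$ changes at most $|W|$ times, which leaves at most $|W|(r+1)$ values for $i$. Distinct exceptional arguments give distinct values of $i$.

By Lemma 23, the conditions $n\in Y_s\wedge h(n)\le c\le n$, with separate parameters for each state, form a template. ∎

*Proof of Theorem 11.* For finite models, combine Lemma 21 with Lemmas 22, 24 and 26.

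For one agent, consider the models whose states are distinct valuations of the atoms in $\Theta$ and $\varphi$, all indistinguishable. There are finitely many, and every pointed model is bisimilar to a state of one of them with respect to these atoms. By Proposition 4, bisimilar states agree at $\epsilon$ on $[\alpha]\varphi$ for every $\Theta$-word $\alpha$. So $\varphi\in\mathrm{AA}^\Theta$ iff $\varphi$ is $\Theta$-true in each of these models. ∎

## 7 Comparison to other works

**Infinitary axiomatisations.** The closest work is [4], whose semantics we use unchanged. Infinitary systems have also been given for quantification over asynchronous announcements [2] and for asynchronous resolution of distributed knowledge [5]. The authors of [5] note that they have no proof that a finitary system for their logic is impossible. Theorems 9 and 10 give proofs of this kind for asynchronous announcements under a protocol. We know of no earlier undecidability result for that setting.

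**Protocols and cuts.** Restricting announcements by a protocol is studied in [6], and Definition 7 is a particularly simple case of that idea. Knight, Maubert and Schwarzentruber [12] use both protocols and cuts, and obtain complexity results for model checking and satisfiability. Their agents also consider messages that they have not yet received, so their semantics differs from the one used here.

**Iteration and planning.** Miller and Moss [14] prove that satisfiability is undecidable for iterated public announcements, and Yamada [16] studies when such iterations stabilise. On a fixed finite model they always do, in contrast with Theorem 9.

The failure of $\Theta$-truth is also a planning problem, since it asks for a history that reaches $\neg\varphi$. Planning with action models is decidable for one S5 agent [7] and undecidable for two [1]. It remains undecidable with two agents, one action, six atoms and a fixed goal, although it is decidable for public actions on finite models (see [13]). Our problems fix the model and vary the goal, so the results are not directly comparable. They show that delayed reception makes truthful broadcasts sufficient for undecidability, even with one agent and an initial S5 model.

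**Queues.** Finite-state processes communicating through FIFO channels have undecidable reachability [8]. The rotation of a configuration through a queue in Proposition 15 is a classical technique from that area. Our agents, however, run no programs and send nothing. The queue of our simulation is stored in the sets of histories that they consider possible.

## 8 Conclusion and future research

The infinitary method of [4] characterises always-validity under every finite protocol, and its $\Pi^0_1$ upper bound cannot be improved. One atom-free message attains the bound for two agents, and two messages in one atom attain it for one agent. With one agent, a single message or a finite set of atom-free messages gives a decidable logic.

We have not determined the complexity of the decidable cases, for which the translation into WS1S gives only a crude bound. Our classification by modalities concerns finite models, and its multi-agent counterpart for validity remains to be worked out. Finally, both constructions rely on receiving messages one at a time. It would be interesting to know whether they have analogues in the variant proposed in [4], where an agent reads all her pending messages at once.
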